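# Causal Cognitive Relay Channels: Chained Binning in Full Duplex, and Half-Duplex Capacity Results under Strong Cooperation and Weak Interference at the Primary Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the causal cognitive relay channel (CRC), the second of two senders overhears the first and can use what it learns to help both transmissions. Wu and Vu give achievable regions for the full- and half-duplex modes using Han-Kobayashi partial decode-forward binning (HK-PDF-binning). We strengthen their result in both modes.

For the full-duplex mode, we propose *chained binning*, which includes HK-PDF-binning as a special case. It achieves the capacity region of an erasure CRC on which both the Wu–Vu region and the region of Mirmohseni, Akhbari and Aref fall short. On some Gaussian channels, its gain over Gaussian HK-PDF-binning is arbitrarily large.

For the two-phase half-duplex Gaussian CRC with independent noises, we prove matching converses. Suppose the cross gain $b$ to the first receiver satisfies $0<|b|\le1$, and the gain between the senders exceeds an explicit, large threshold. We find the whole capacity region when the other cross gain satisfies $a=0$ or $ab\ge1$. For every $a$, PDF-binning is exactly optimal as long as the second user's rate is at most a fixed fraction, below one, of its interference-free rate. The threshold depends on this fraction.

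Finally, for $a\ne0$, $|b|\le1$ and any gain between the senders, we find in both modes the largest first-user rate compatible with the interference-free rate of the second user.

## I. Introduction

The CRC consists of two senders $S_1,S_2$ and their receivers $T_1,T_2$, with a noisy link from $S_1$ to $S_2$. Wu and Vu [1] let $S_2$ decode part of the first message, forward it, and bin against the forwarded codeword. They combine this with Han-Kobayashi coding to obtain an inner bound for each duplex mode.

The two modes differ in one important respect. In full duplex, the signal that carries new information to $S_2$ also interferes at $T_2$, before $S_2$ can bin against it. In half duplex, that signal is sent while $S_2$ is silent. The first fact leads us to a better code, and the second to exact capacity results.

### A. Related work

*1) Full-duplex case:*

*i) Relay channel:* Cover and El Gamal [2] introduce decode-forward relaying. El Gamal, Gohari and Nair [3] tighten the cutset bound by comparing the information at the relay with that at the destination, and by charging for forwarded relay noise. Our half-duplex converse uses the same two ideas. Bai, Wu and Özgür [4] apply transportation inequalities to relay converses.

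*ii) Interference channel:* Polyanskiy and Wu [5] prove Costa's conjecture on the corner point of the Gaussian interference channel. Our Theorem 3 extends this corner point to a causally cognitive sender, with a different proof.

*iii) Cognitive interference channel:* Wu, Vishwanath and Arapostathis [6] and Jovičić and Viswanath [7] find the Gaussian capacity region for $|b|\le1$ when $S_2$ knows the first message in advance.

*iv) Source cooperation:* Yang and Tuninetti [8] give a general superposition and binning region. Mirmohseni, Akhbari and Aref [9] give a CRC region that contains it, and show optimality for certain degraded and semi-deterministic channels. Cardone et al. [10] identify the region of [9] as the largest known, and prove constant-gap results in several Gaussian regimes [10], [11]. Cao and Chen [12] find a corner point of the causal cognitive Z-channel in one regime.

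*2) Half-duplex case:* Høst-Madsen and Zhang [13] bound the capacity of the half-duplex relay channel. Cardone et al. [14] find the sum capacity of the half-duplex CRC within a constant gap for special configurations, including the symmetric one. Their model also allows random switching, which we exclude, as [1] does.

### B. Summary of main results

*1) Full-duplex case:* Theorem 1 extends HK-PDF-binning on every discrete memoryless CRC. Theorem 2 gives a channel on which the extension achieves capacity while the regions of [1] and [9] do not. We do not claim that our region contains that of [9] on every channel. Corollary 1 evaluates the scheme for Gaussian channels.

*2) Half-duplex case:* For $0<|b|\le1$ and a sufficiently strong link between the senders, Theorem 4 gives the exact Gaussian capacity region if $a=0$ or $ab\ge1$. For every $a$, it gives the region outside a neighborhood of the largest $R_2$, and Corollary 2 gives the sum capacity. These two statements cover weak interference at both receivers.

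*3) The interference-free point:* For $a\neq0$ and $|b|\le1$, Theorem 3 shows that causal cognition does not increase $R_1$ when $R_2$ equals its interference-free value. This holds in both modes, however strong the link between the senders.

## II. CRC Channel Models

### A. Full-duplex model

The discrete memoryless CRC has finite alphabets and law $p(y_1,y_2,y|x_1,x_2)$. The messages $W_1,W_2$ are independent and uniform. The senders transmit $X_1^n(W_1)$ and $X_{2i}(W_2,Y^{i-1})$, and $T_k$ decodes $W_k$ from $Y_k^n$. The capacity region is the closure of the set of rate pairs achievable with vanishing average error probability.

The Gaussian CRC is
$$Y_1=X_1+bX_2+Z_1,\qquad Y_2=aX_1+X_2+Z_2,\qquad Y=cX_1+Z. \tag{1}$$
The noises are independent $\mathcal N(0,1)$ variables, and the expected average powers are at most $P_1,P_2>0$. Negating $X_2$ and $Y_2$ negates both $a$ and $b$, so we take $b\ge0$.

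We write $C(x)=\frac12\ln(1+x)$ and $h_0=\frac12\ln(2\pi e)$. Rates are in nats unless stated otherwise.

### B. Half-duplex model

During the first $\tau n$ uses of (1), $S_2$ listens and is silent. During the remaining $\bar\tau n$ uses, where $\bar\tau=1-\tau$, it transmits and does not listen. The fraction $\tau$ is part of the code design, and power is averaged over both phases.

Every half-duplex code is also a full-duplex code. Both capacity regions are convex by time sharing.

## III. Full-Duplex Chained Binning

### A. Chained binning scheme

We keep the message splitting of [1]. Message $w_1$ has forwarding, public and private parts $(w_{10},w_{11},w_{12})$, and $w_2$ has public and private parts $(w_{21},w_{22})$. The variable $U_{10}$ carries the new forwarding part. The variable $V$, called $T_{10}$ in [1], carries the previous one.

We choose the forwarding codeword $V'$ of the next block to be correlated, symbol by symbol, with the current $(V,U_{10})$. The next output $Y_2'$ then tells $T_2$ about its current interference, even if $T_2$ cannot decode $w_{10}$. Related uses of correlated codewords appear in Han's two-way scheme [15] and in hybrid coding [16].

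**Theorem 1.** *For a discrete memoryless CRC, fix a distribution*
$$p(v,u_{10},v')\,p(u_{11})\,p(x_1|v,u_{10},u_{11})\,p(u_{21})\,p(u_{22}|u_{21},v)\,p(x_2|v,u_{21},u_{22})$$
*in which $V'$ and $V$ have the same law. Generate $Y_2'$ from $V'$ through the induced kernel $p_{Y_2|V}$. For $\mathcal S\subseteq\{11,21\}$, let $R_{\mathcal S}=\sum_{s\in\mathcal S}R_s$ and $U_{\mathcal S}=(U_s)_{s\in\mathcal S}$. Suppose nonnegative rates satisfy, for all four sets $\mathcal S$,*
$$R_{10}\le I(U_{10};Y|V), \tag{2}$$
$$R_{12}+R_{\mathcal S}\le I(X_1,U_{\mathcal S};Y_1|V,U_{10},U_{\mathcal S^c}), \tag{3}$$
$$R_{10}+R_{12}+R_{\mathcal S}\le I(V,U_{10},X_1,U_{\mathcal S};Y_1|V',U_{\mathcal S^c}), \tag{4}$$
$$R_{22}+R_{\mathcal S}\le I(U_{22},U_{\mathcal S};Y_2,Y_2'|U_{\mathcal S^c})-I(U_{22};V|U_{21}). \tag{5}$$
*Then $(R_{10}+R_{11}+R_{12},\,R_{21}+R_{22})$ lies in the capacity region, as does the convex hull of all such pairs.*

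*Remark 1 (Inclusion of HK-PDF-binning).* Take $V'$ independent of $(V,U_{10})$. Since $I(V;Y_1)\le I(V;Y_1|U_{\mathcal S^c})$, the coding conditions (13)–(18) of [1] imply (2)–(5). Theorem 2 of [1] is derived from those conditions.

*Proof.* Lower each positive rate slightly. Choose $R_0'>I(V,U_{10};V')$ and $R_{22}'>I(U_{22};V|U_{21})$, each by a still smaller margin. We use $B$ blocks of length $n$.

*1) Codebook generation:* Independently for each block, draw the following codewords memorylessly:

- $v^n(k)$ from $p(v)$, where $k=(w_{10}',l)$ and $l$ has rate $R_0'$;
- $u_{10}^n(w_{10}|k)$, $u_{11}^n(w_{11})$ and $x_1^n(w_{12}|k,w_{10},w_{11})$ from their respective conditional laws;
- $u_{21}^n(w_{21})$ from $p(u_{21})$, and $u_{22}^n(w_{22},l_2|w_{21})$ from $p(u_{22}|u_{21})$, where $l_2$ has rate $R_{22}'$.

Draw one more $v$-codebook for block $B+1$.

*2) Encoding:* Fix $k_0$. In block $i$, $S_1$ sends $x_1^n(w_{12,i}|k_{i-1},w_{10,i},w_{11,i})$. Sender $S_2$ selects $l_2$ with probability proportional to $\prod p(u_{22}|u_{21},v)/p(u_{22}|u_{21})$, where the product runs over the $n$ symbols. It then generates $x_2^n$.

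After the block, $S_2$ decodes $w_{10,i}$. Both senders select $l_i$ with probability proportional to $\prod p(v'|v,u_{10})/p(v')$, where $v'^n$ is codeword $(w_{10,i},l_i)$ of the next $v$-codebook. They set $k_i=(w_{10,i},l_i)$. All selections use a common seed, which is fixed together with the codebooks at the end.

After block $B$, the senders convey $k_B$ to $T_1$ in $O(n)$ extra uses, a number that does not grow with $B$. If $R_{10}>0$, (4) shows that their channel to $T_1$ has positive capacity. If $R_{10}=0$, all nodes already know every $k_i$.

*3) Decoding:* We may give $S_2$ the correct $w_{10,i}$ and count its decoding failures as errors.

We use the soft-covering property of likelihood encoders [17]. Above the stated mutual information, each selection is within $o(1)$ in total variation of an ideal one. In the ideal selection, the index is uniform, the selected codeword is drawn from the target conditional law, and the other codewords keep their codebook law.

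Replace the $2B$ selections by ideal ones in time order. The true codewords and outputs then follow the law in the theorem, independently across the $n$ positions. Each false codeword is independent of them, given the codewords on which it is superimposed. We can therefore apply the packing lemma to typicality decoding.

- $S_2$ knows $k_{i-1}$ and decodes $w_{10,i}$ under (2).
- $T_1$ works backward. Knowing $k_i$, and hence $v'^n$, it seeks a unique $(k_{i-1},w_{11,i},w_{12,i})$ whose codewords are typical with $(y_1^n,v'^n)$ for some $w_{21,i}$. Let $\mathcal S$ list the false public indices. Errors with the correct $k_{i-1}$ vanish under (3). The others vanish if
$$R_{10}+R_0'+R_{12}+R_{\mathcal S}<I(V,U_{10},X_1,U_{\mathcal S};Y_1,V'|U_{\mathcal S^c}).$$
The right side equals $I(V,U_{10};V')$ plus the right side of (4), so this condition holds.
- For $i<B$, $T_2$ seeks a unique $(w_{21,i},w_{22,i})$ whose codewords are typical with its outputs in blocks $i$ and $i+1$, for some $(w_{11,i},l_2)$. This succeeds under (5).

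No new message is sent to $T_2$ in block $B$. Letting $n\to\infty$ and then $B\to\infty$ completes the proof. ∎

### B. Comparison with existing schemes

In this subsection, rates are in bits. Let $X_1$ be a bit and $X_2=(X_a,X_b)$ a pair of bits. Let $Y=X_1$ and $Y_1=X_a$. The output $Y_2=(\tilde X_a,\tilde N)$ consists of $X_a$ and $N=X_b\oplus X_1$, each erased independently with probability $1/2$.

**Theorem 2.** *The capacity region of this channel is*
$$R_1\le1,\qquad R_2\le1-\tfrac34R_1,$$
*and Theorem 1 achieves it. For all choices of auxiliary variables, the region of [1, Theorem 2] satisfies $R_2\le1-R_1$, and that of [9, Theorem 5] satisfies $R_2\le\frac32(1-R_1)$.*

In particular, at $R_1=1$ both earlier regions give $R_2=0$, whereas the optimum is $1/4$.

*Proof.* *1) Achievability:* Take $V,U_{10},U_{22}$ to be independent uniform bits and $U_{11},U_{21}$ constant. Set $V'=X_1=U_{10}$ and $X_2=(V,U_{22})$. Receiver $T_2$ learns $U_{22}$ exactly when both $N$ and the next $X_a$ are unerased, so Theorem 1 gives $(1,1/4)$. A constant $X_1$ and uniform $U_{22}=X_2$ give $(0,1)$.

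*2) Converse:* Condition throughout on the erasure patterns. By the chain rule, an independently erased sequence retains at least half of its conditional entropy. Fano's inequality gives
$$H(X_1^n)\ge H(X_a^n|W_2)\ge nR_1-o(n).$$
Hence $s=H(\tilde X_a^n|W_2)\ge nR_1/2-o(n)$.

Given $W_2$, causality makes $N^n$ a one-to-one function of $X_1^n$. Therefore
$$H(Y_2^n|W_2)\ge s+\tfrac12H(X_1^n|\tilde X_a^n,W_2)\ge s+\tfrac12\big(H(X_1^n)-s\big)\ge\tfrac34nR_1-o(n).$$
Since $H(Y_2^n)\le n$, the bound on $R_2$ follows. The bound $R_1\le1$ holds because $Y_1$ is a bit.

*3) The region of [1]:* On this channel, its two bounds on $R_1$ become
$$R_1\le I(U_{10};X_1|V)\le H(X_1|V,U_{11}),\qquad R_1\le I(V;X_a)\le1-H(X_a|V).$$
Its bound on $R_2$ is $I(U_{21},U_{22};Y_2|U_{11})-I(U_{22};V|U_{21})$. This is at most
$$I(U_{21},U_{22};Y_2|V,U_{11})\le\tfrac12H(X_a|V)+\tfrac12\big(1-H(X_1|V,U_{11})\big)\le1-R_1.$$

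*4) The region of [9]:* We use the auxiliary variables and equation numbers of its arXiv version. Put
$$T=(Q,T_c,T_p),\quad G=(Q,T_c,U_{1c},V_{1c}),\quad U_2=(U_{2c},U_{2p}),\quad \Delta=I(U_2;T_p|G).$$
Under its distribution (18), the groups $(U_{1c},U_{1p})$, $(V_{1c},V_{1p})$ and $(U_2,X_2)$ are independent given $T$. The input $X_1$ is generated from $T$ and the first two groups. Also, $(U_{1c},V_{1c})$ is independent of $(T_p,U_2)$ given $(Q,T_c)$.

Since $Y_1=X_a$, its constraint (27) forces the non-cooperative rates of user 1 to zero. So $R_1=R_c+R_p$, the sum of the common and private cooperative rates. Its other constraints give
$$\begin{aligned}
R_1&\le1-H(X_a|T,U_{2c})&&\text{by its (19), (23)},\\
R_p&\le I(T_p;U_{2c}|G)+H(X_a|G,U_{2c})&&\text{by its (25)},\\
R_p&\le H(X_1|G,T)&&\text{by its (38)},\\
R_c+R_2&\le I(G,U_2;Y_2)-\Delta&&\text{by its (21), (33)}.
\end{aligned}$$
The first two lines imply
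$$\begin{aligned}I(G,U_2;X_a)&\le1-H(X_a|G,U_{2c})+I(U_{2p};T_p|G,U_{2c})+H(X_a|T,U_{2c})\\&\le(1-R_p)+\Delta+(1-R_1).\end{aligned}$$
With the third line,
$$I(G,U_2;Y_2)\le\tfrac12I(G,U_2;X_a)+\tfrac12\big(1-H(X_1|G,T)\big)\le1-R_p+\tfrac12\Delta+\tfrac12(1-R_1).$$
The fourth line now gives $R_2\le\frac32(1-R_1)$. Both bounds are linear, so they also hold for the convex closures. ∎

## IV. Full-Duplex Gaussian CRC Rate Regions

### A. Signaling and rates for chained binning

Let $V,U_{10},N_1,N_2$ be independent $\mathcal N(0,1)$ variables, and set
$$X_1=\alpha V+\beta U_{10}+\gamma N_1,\qquad X_2=mV+\sqrt q\,N_2,$$
where $\beta\ne0$, $\alpha^2+\beta^2+\gamma^2\le P_1$ and $m^2+q\le P_2$. With $A_1=\alpha+bm$ and $A_2=a\alpha+m$, choose
$$V'=\frac{A_1U_{10}-\beta V}{\sqrt{A_1^2+\beta^2}}.$$
This variable is independent of $Y_1$, so chaining costs $T_1$ nothing.

**Corollary 1.** *The rates*
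$$R_1\le\min\left\{C\Big(\frac{c^2\beta^2}{1+c^2\gamma^2}\Big)+C\Big(\frac{\gamma^2}{1+b^2q}\Big),\ C\Big(\frac{A_1^2+\beta^2+\gamma^2}{1+b^2q}\Big)\right\},$$
$$R_2\le C\left(\frac{q}{1+a^2\gamma^2+a^2\beta^2/(1+\eta)}\right),\qquad \eta=\frac{A_1^2A_2^2}{(A_1^2+\beta^2)(1+a^2\beta^2+a^2\gamma^2+q)}$$
*are achievable. Replacing $\eta$ by zero gives the PDF-binning rates of [1, Corollary 1].*

*Proof.* Apply Theorem 1 with $U_{11},U_{21}$ constant. We use the usual discretization [18], with the same quantizer for $V$ and $V'$. Conditions (2)–(4) give the bound on $R_1$.

Given $V$, the output $Y_2'$ is an observation of $U_{10}$ with signal-to-noise ratio $\eta$. Thus $U_{10}=k_1V+k_2Y_2'+E$ for constants $k_1,k_2$, where $E$ is independent of $(V,Y_2')$ and has variance $1/(1+\eta)$. Then
$$Y_2-a\beta k_2Y_2'=(A_2+a\beta k_1)V+\sqrt q\,N_2+(a\beta E+a\gamma N_1+Z_2).$$
This is a dirty-paper channel with state $V$. Costa's choice of $U_{22}$ [19] in (5) gives the bound on $R_2$. ∎

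*Remark 2 (Gain over Gaussian HK-PDF-binning).* Let $b=0$, $0<|a|\le1$ and $|c|>1$. Consider the largest first rate, $R_1=C(P_1)$, where taking a convex hull does not help.

In the notation of [1, Corollary 2], put $d_0=\beta^2+\delta^2$ and $d=d_0+\gamma^2$. Its bound $R_1\le I_2+I_5\le C(c^2d)$ forces $d\ge P_1/c^2$. Its bound $R_1+R_2\le I_4+I_{14}-I_1$ gives
$$R_2\le C(P_2+a^2d)-C(a^2d_0)+C(d_0)-C(d)\le C\Big(\frac{P_2}{1+a^2P_1/c^2}\Big),$$
because $C(x)-C(a^2x)$ is nondecreasing.

Corollary 1 strictly exceeds this with $\beta^2=P_1/c^2$, $\alpha^2=P_1-\beta^2$, $\gamma=m=0$ and $q=P_2$. For $a=1$, $P_1=c^4$ and $P_2=c^2$, the earlier rate stays below half a bit, while ours grows without bound in $c$. At $c=10$, the two values are $0.50$ and $2.55$ bits.

### B. The interference-free point

**Theorem 3.** *Let $a\ne0$ and $|b|\le1$, and let $c$ be arbitrary. In either duplex mode, $(R_1,C(P_2))$ lies in the capacity region if and only if*
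$$R_1\le\min\left\{C\Big(\frac{P_1}{1+b^2P_2}\Big),\ C\Big(\frac{a^2P_1}{1+P_2}\Big)\right\}.$$

*Remark 3.* With non-causal cognition, the second term is absent [6], [7]. When that term is the smaller one, the causal end point does not approach the non-causal one as $|c|\to\infty$.

*Proof.* For achievability, use independent Gaussian codebooks. Both receivers decode $W_1$ treating $X_2$ as noise, and $T_2$ then decodes $W_2$. See Appendix B for the converse. ∎

## V. Half-Duplex Gaussian CRC Capacity

### A. Rates and optimality

Let $0<b\le1$. Consider $\tau\in[0,1]$ and nonnegative $p,\alpha,m,D,Q$ with
$$\tau p+\bar\tau(\alpha^2+D)\le P_1,\qquad\bar\tau(m^2+Q)\le P_2. \tag{6}$$
Let $\mathcal R$ be the closure of the union, over these parameters, of the regions
$$\begin{aligned}
R_1&\le\tau C(c^2p)+\bar\tau C\Big(\frac{D}{1+b^2Q}\Big),\\
R_1&\le\tau C(p)+\bar\tau C\Big(\frac{(\alpha+bm)^2+D}{1+b^2Q}\Big),\\
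R_2&\le\bar\tau C(Q).
\end{aligned} \tag{7}$$
Define $\mathcal R_0$ in the same way with $D=0$. Put
$$M=C\big((\sqrt{P_1}+b\sqrt{P_2})^2\big),\qquad L=(1+b^2P_2)(e^{2M+2}-1).$$

**Theorem 4.** *Let $0<b\le1$, and suppose that*
$$c^2\ge\max\Big\{L,\ 1+\frac{2M}{P_1}\Big\},\qquad C(c^2P_1)>\frac{L^2M\,(M+C(P_2))}{P_1}. \tag{8}$$

*(i) For every $a$, the half-duplex capacity region is contained in $\mathcal R$. It equals $\mathcal R$ if $a=0$ or $ab\ge1$.*

*(ii) Let $0<\theta<1$, and suppose also that*
$$C(c^2P_1)>\frac{L^2M^2}{b^2\theta^2P_2}. \tag{9}$$
*Then, for every $a$, the capacity region coincides with $\mathcal R_0$ on $R_2\le(1-\theta)C(P_2)$. Half-duplex PDF-binning achieves this part of the region.*

*Remark 4.* The restriction on $R_2$ in (ii) cannot be dropped. At $R_2=C(P_2)$, the region $\mathcal R_0$ allows only $R_1=0$, while $\mathcal R$ allows $C(P_1/(1+b^2P_2))$. If $0<a^2<(1+P_2)/(1+b^2P_2)$, Theorem 3 places the true value strictly between them.

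*Proof.* We give the achievability here and the converse in Appendix A.

*1) Codebook generation and encoding:* Split $w_1$ into $(w_{10},w_{11})$. In the first phase, $S_1$ sends a Gaussian codeword of power $p$ for $w_{10}$. In the second phase, the senders use unit-power Gaussian codewords $S,S'$ and transmit
$$X_1=\alpha S(w_{10})+\sqrt D\,S'(w_{10},w_{11}),\qquad X_2=mS(w_{10})+\tilde X_2.$$
The signal $\tilde X_2$ has power $Q$ and carries $w_2$.

*2) Decoding:* Sender $S_2$ decodes $w_{10}$ after the first phase. Receiver $T_1$ decodes over both phases, treating $\tilde X_2$ as noise. These steps give the first two bounds in (7).

If $aD=0$, let $\tilde X_2$ be a dirty-paper codeword against $(a\alpha+m)S$. This is the half-duplex PDF-binning scheme of [1], and it gives $R_2=\bar\tau C(Q)$.

If $ab\ge1$, let $\tilde X_2$ be an independent Gaussian codeword. Then
$$a^2\ge1,\qquad\frac{a^2}{1+Q}\ge\frac1{1+b^2Q},\qquad\frac{(a\alpha+m)^2}{1+Q}\ge\frac{(\alpha+bm)^2}{1+b^2Q}.$$
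So $T_2$ can decode $w_1$ whenever $T_1$ can. It cancels $w_1$ and again obtains $R_2=\bar\tau C(Q)$. ∎

**Corollary 2.** *Fix $0<b\le1$, $P_1$, $P_2$ and $\mu>0$. For all sufficiently large $|c|$ and every $a$, the maximum of $\mu R_1+R_2$ over the half-duplex capacity region equals its maximum over $\mathcal R_0$. In particular, PDF-binning achieves the sum capacity.*

*Proof.* The non-causal capacity region [6], [7] is an outer bound. Its boundary is
$$R_1=C\Big(\frac{(\sqrt{P_1}+b\sqrt{P_2-q})^2}{1+b^2q}\Big),\qquad R_2=C(q),\qquad0\le q\le P_2.$$
On this curve, the derivative of $\mu R_1+R_2$ tends to $-\infty$ as $q\to P_2$. Hence, for some $\theta>0$, the maximum over $R_2\ge(1-\theta)C(P_2)$ is strictly below the overall maximum.

Taking $\tau$ small and then $|c|$ large shows that $\mathcal R_0$ approaches every point of the curve. For large $|c|$, every causal maximizer therefore has $R_2<(1-\theta)C(P_2)$, and Theorem 4(ii) applies. ∎

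### B. Numerical example

The thresholds (8) and (9) are very large, and we have not optimized them. The Lagrangian bound (14) of Appendix A can also be applied directly at moderate gains.

Take $b=1$ and multipliers $\lambda=\nu_1=\nu_2=1/5$, $\omega=6/5$. The second-phase Lagrangian (17) has maximum $\ln2-2/5$, attained at $\alpha^2=m^2=1/2$, $D=0$, $Q=1$. The first-phase Lagrangian $\frac15C(c^2p)+\frac45C(p)-\frac p5$ has the same maximum when $c^2\approx5.63$, attained at $p\approx1.72$.

The two bounds on $R_1$ agree at $\tau\approx0.336$, which corresponds to $P_1\approx0.909$ and $P_2\approx0.995$. For this channel, $(R_1,R_2)\approx(0.398,0.230)$ is on the capacity boundary for every $a$.

## VI. Conclusion

In full duplex, HK-PDF-binning can be improved by letting each forwarding codeword describe the interference of the preceding block. In half duplex, with $0<|b|\le1$ and sufficiently strong cooperation, PDF-binning is exactly optimal away from the interference-free point. Theorem 3 determines that point itself when $a\ne0$. We have not determined the nearby part of the half-duplex boundary when $a\ne0$ and $ab<1$.

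## Appendix A: Converse for Theorem 4

### A. Comparing two Gaussian observations

We use Talagrand's inequality [20]. Any law $\pi$ on $\mathbb R^d$ has a coupling of $Z\sim\pi$ and $G\sim\mathcal N(0,I)$ with $\mathrm E\|Z-G\|^2\le2D_{\rm KL}(\pi\|\mathcal N(0,I))$.

**Lemma 1.** *Let $c^2>1$, let $W$ take finitely many values, and let $X=x(W)\in\mathbb R^d$. Let $Z,Z'\sim\mathcal N(0,I)$, and let $U$ be a random vector such that $Z'$ is independent of $(W,U)$. Then*
$$I(W;X+Z',U)\le I(W;cX+Z,U)+\frac{I(Z;W,U)}{c^2-1}.$$

*Proof.* Apply Talagrand's inequality to the law of $Z$ given $(W,U)$, choosing the couplings measurably. This gives $G\sim\mathcal N(0,I)$ independent of $(W,U)$, with $\mathrm E\|Z-G\|^2\le2I(Z;W,U)$.

Let $N\sim\mathcal N(0,I)$ be independent of everything else. Set $Y=cX+Z$ and $\hat Y=cX+G+\sqrt{c^2-1}\,N$. Then $(W,U,\hat Y/c)$ has the same law as $(W,U,X+Z')$, and
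$$I(W;\hat Y,U)\le I(W;Y,U)+I(W;\hat Y-Y|Y,U).$$
By data processing, the last term is at most
$$I\big(G-Z;\ G-Z+\sqrt{c^2-1}\,N\big)\le\frac{\mathrm E\|G-Z\|^2}{2(c^2-1)}.\qquad∎$$

### B. An outer bound

Fix a code. Let $\mathbf Y$ be the vector heard by $S_2$ and $\mathbf Z$ its noise. Let $\mathbf Y_{kj}$ be the vector received by $T_k$ in phase $j$.

Let $p$ be the first-phase power of $S_1$. Let $\alpha^2$ and $D$ be the second-phase averages of $\mathrm E(\mathrm E[X_{1i}|\mathbf Y])^2$ and $\mathrm E\,\mathrm{Var}(X_{1i}|\mathbf Y)$. Define $m^2$ and $Q$ from $X_{2i}$ in the same way. Then (6) holds.

The two inputs are independent given $\mathbf Y$. The Gaussian maximum-entropy bound therefore gives
$$\begin{aligned}h(\mathbf Y_{12}|\mathbf Y)&\le\bar\tau n\,[h_0+C(D+b^2Q)],\\ h(\mathbf Y_{12})&\le\bar\tau n\,[h_0+C((\alpha+bm)^2+D+b^2Q)].\end{aligned} \tag{10}$$

Define $r$ by $\bar\tau nr=I(W_2;\mathbf Y_{22}|W_1,\mathbf Y)=h(\mathbf Y_{22}|W_1,\mathbf Y)-\bar\tau nh_0$. Then $0\le r\le C(Q)$. Given $(W_1,\mathbf Y)$, the vector $\mathbf Y_{21}$ is independent of $(W_2,\mathbf Y_{22})$. Fano's inequality thus gives $R_2\le\bar\tau r+o(1)$.

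Given $(W_1,\mathbf Y)$, the vector $\mathbf Y_{12}$ has, up to a shift, the law of $b\mathbf Y_{22}$ plus independent Gaussian noise of variance $1-b^2$. The conditional entropy power inequality [18] yields
$$h(\mathbf Y_{12}|W_1,\mathbf Y)\ge\bar\tau n\,[h_0+g(r)],\qquad g(r)=\tfrac12\ln(1-b^2+b^2e^{2r}). \tag{11}$$
The function $g$ is convex, with $0<g'\le1$ and $g(C(Q))=C(b^2Q)$. Define
$$\begin{aligned}F_1&=\tau C(c^2p)+\bar\tau\,[C(D+b^2Q)-g(r)],\\F_2&=\tau C(p)+\bar\tau\,[C((\alpha+bm)^2+D+b^2Q)-g(r)].\end{aligned}$$

Let $n\delta=I(\mathbf Z;W_1,\mathbf Y_{12})=I(\mathbf Y;\mathbf Y_{12}|W_1)$. This measures the relay noise that reaches $T_1$. Lemma 1 with $U=\mathbf Y_{12}$, followed by (10) and (11), gives
$$I(W_1;\mathbf Y_{11},\mathbf Y_{12})\le I(W_1;\mathbf Y,\mathbf Y_{12})+\frac{n\delta}{c^2-1}\le nF_1+\frac{n\delta}{c^2-1}.$$
Also, $h(\mathbf Y_{12}|W_1)=h(\mathbf Y_{12}|W_1,\mathbf Y)+n\delta$, so
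$$I(W_1;\mathbf Y_{11},\mathbf Y_{12})\le nF_2-n\delta.$$
A weighted sum of these two bounds removes $\delta$:
$$R_1\le\lambda F_1+(1-\lambda)F_2+o(1)\qquad\text{for every }0\le\lambda\le1-c^{-2}. \tag{12}$$

### C. A convex program and its multipliers

It suffices to treat $0<R_2<C(P_2)$, since the capacity region is convex and $\mathcal R,\mathcal R_0$ are closed. Let $R^*$ be the maximum of $\min\{F_1,F_2\}$ subject to (6), $\bar\tau r\ge R_2$ and $0\le r\le C(Q)$. Jensen's inequality applied to $F_2$ gives $R^*\le M$.

Use the variables $\tau,\tau p,\bar\tau\alpha^2,\bar\tau m^2,\bar\tau D,\bar\tau Q,\bar\tau r$. Since $(\alpha+bm)^2$ is concave in $(\alpha^2,m^2)$, both $F_1$ and $F_2$ are sums of perspectives of concave functions. The program is therefore convex, and its maximum is attained by compactness. Slater's condition holds at $\tau=\alpha=m=D=0$ and $r=C(Q)$, with $Q$ slightly below $P_2$.

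Hence there are multipliers $\lambda\in[0,1]$ and $\omega,\nu_1,\nu_2\ge0$ such that
$$\begin{aligned}\Lambda={}&\lambda F_1+(1-\lambda)F_2+\omega(\bar\tau r-R_2)\\&+\nu_1\big(P_1-\tau p-\bar\tau(\alpha^2+D)\big)+\nu_2\big(P_2-\bar\tau(m^2+Q)\big)\le R^*\end{aligned} \tag{13}$$
for all $\tau\in[0,1]$ and all nonnegative parameters with $r\le C(Q)$. An optimizer attains equality and satisfies complementary slackness. By (12), every achievable pair satisfies
$$R_1\le\sup\Lambda=R^*,\qquad\text{provided }\lambda\le1-c^{-2}. \tag{14}$$

We bound the multipliers by evaluating $\Lambda\le M$ at test points. In each row $r=C(P_2)$, and unlisted parameters are zero.

| Test point | Consequence |
|---|---|
| $\tau=0,\ Q=P_2$ | $\nu_1\le M/P_1$ |
| $\tau=0,\ Q=P_2,\ D=L$ | $\nu_1\ge1/L$ |
| $\tau=0,\ Q=P_2+L/b^2$ | $\nu_2\ge b^2/L$ |
| $\tau=1,\ p=P_1,\ Q=P_2$ | $\lambda C(c^2P_1)\le M+\omega R_2$ |

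In the second and third rows, $F_1=F_2=M+1$. If $R_2\le(1-\theta)C(P_2)$, the further test point $\tau=\theta$, $p=P_1$, $Q=P_2$ gives
$$\theta\lambda C(c^2P_1)+\theta\nu_2P_2\le M. \tag{15}$$

Let $\nu=(1/\nu_1+b^2/\nu_2)^{-1}$. Then
$$\nu\ge\frac1{2L},\qquad\nu_1-\nu=\frac{b^2\nu\nu_1}{\nu_2},\qquad\frac{\nu_2}{b^2}-\nu=\frac{\nu\nu_2}{b^2\nu_1}. \tag{16}$$
For given $K=(\alpha+bm)^2$, the least value of $\nu_1\alpha^2+\nu_2m^2$ is $\nu K$.

Fix an optimizer. It has $\bar\tau>0$ and $r>0$, so its $(K,D,Q,r)$ maximizes
$$\lambda C(D+b^2Q)+(1-\lambda)C(K+D+b^2Q)-g(r)+\omega r-\nu K-\nu_1D-\nu_2Q. \tag{17}$$
Varying $K$ shows that $(1-\lambda)C'(K+D+b^2Q)\le\nu$, with equality if $K>0$. Decreasing $r$ shows that $\omega\ge g'(r)>0$. We also use $C'\le1/2$.

### D. Structure of the optimizer

*1) The optimizer has $r=C(Q)$.* Otherwise both $r$ and $Q$ are interior variables. Stationarity gives $\omega=g'(r)\le1$ and $\nu_2/b^2\le\lambda/2+\nu$. By (16) and the table, $\lambda\ge P_1/(L^2M)$. The last row of the table then contradicts (8).

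Thus $F_1$ and $F_2$ are the first two right sides of (7), and $(R^*,R_2)\in\mathcal R$.

*2) The multiplier satisfies $\lambda\le1-c^{-2}$.* If $K>0$, then $1-\lambda\ge2\nu\ge1/L\ge c^{-2}$.

Now let $K=0$, and suppose that $\lambda>1-c^{-2}$. Complementary slackness gives $\bar\tau Q=P_2$ and $\bar\tau C(Q)=R_2<C(P_2)$, so $\tau>0$. Hence $p$ maximizes $\lambda C(c^2p)+(1-\lambda)C(p)-\nu_1p$. The derivative of this function at zero exceeds $(c^2-1)/2-M/P_1\ge0$, so $p>0$. Then
$$F_1-F_2=\tau\,[C(c^2p)-C(p)]>0.$$
Complementary slackness forces $\lambda=0$, a contradiction.

Steps 1 and 2, together with (14), prove the converse in (i).

*3) Under the assumptions of (ii), $D=0$.* Otherwise stationarity in $D$ gives $\nu_1\le\lambda/2+\nu$. By (16) and (15),
$$\lambda\ge\frac{b^2}{L^2\nu_2}\ge\frac{b^2\theta P_2}{L^2M}.$$
But (15) also gives $\lambda\le M/(\theta C(c^2P_1))$, which contradicts (9). Therefore $(R^*,R_2)\in\mathcal R_0$, proving (ii). ∎

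## Appendix B: Converse for Theorem 3

It suffices to consider full-duplex codes with vanishing error and rates tending to $(R_1,C(P_2))$. Put $J_i=X_{1i}+Z_{1i}$ and $O_i=(Y_i,J_i)$. Then $W_2$ is independent of $(W_1,O^n)$, and $(W_2,O^n)$ determines $Y_1^n$.

### A. Reduction to one symbol

Fano's inequality gives
$$h(X_2^n+Z_2^n|W_1,O^n)\ge n[h_0+C(P_2)]-o(n). \tag{18}$$
By the maximum-entropy bound, this forces $\sum_i\mathrm E(\mathrm E[X_{2i}|W_1])^2=o(n)$. Hence $\sum_i\mathrm E[X_{1i}X_{2i}]=o(n)$, and
$$h(Y_1^n)\le n[h_0+C(P_1+b^2P_2)]+o(n),\qquad h(Y_2^n)\le n[h_0+C(a^2P_1+P_2)]+o(n).$$
Drop $O^n$ from the conditioning in (18) and apply the entropy power inequality as in (11). This gives $h(Y_1^n|W_1)\ge n[h_0+C(b^2P_2)]-o(n)$, and the first bound of the theorem follows.

For the second bound,
$$\begin{aligned}n[R_1+C(P_2)]-o(n)&\le I(W_2;Y_2^n)+I(W_1;O^n,Y_2^n|W_2)\\&=h(Y_2^n)+h(O^n|Y_2^n,W_2)-3nh_0.\end{aligned}$$
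Let $i$ be uniform on $\{1,\dots,n\}$, and put
$$\Omega=\big(i,O^{i-1},(Y_{2k})_{k\ne i},W_2\big).$$
From now on we omit the index $i$ from single symbols. It remains to prove
$$\limsup_{n\to\infty}h(O|\Omega,Y_2)\le2h_0. \tag{19}$$

### B. A reference law

Let $P$ be the true law of $(W_1,O^n,Y_2^n)$. Let $P^*$ have the same marginal on $(W_1,O^n)$, but let $Y_2^n-aX_1^n$ be independent white Gaussian noise of variance $1+P_2$. By (18) and the power constraint, $D_{\rm KL}(P\|P^*)=o(n)$.

Define
$$\ell=\ln\frac{p(J|\Omega,Y_2)}{p^*(J|i,O^{i-1},Y_2^n)}.$$
The chain rule and data processing give
$$n\,\mathrm E\ell\le D_{\rm KL}(P\|P^*)+I(W_2;O^n|Y_2^n)=o(n).$$
Since $\mathrm Ee^{-\ell}\le1$, the nonnegative variable $\ell+e^{-\ell}-1$ has vanishing mean. Thus $\ell\to0$ in probability.

The pair $(Z_1,Z_2)$ is independent of $(\Omega,X_1)$, and $X_2$ is a function of $\Omega$. Let $\pi_\Omega$ be the law of $X_1$ given $\Omega$, and let
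$$\psi(s)=\ln\int\exp\big(sx-aX_2x-\tfrac12(1+a^2)x^2\big)\,\pi_\Omega(dx).$$
Bayes' rule under $P$ and under $P^*$ shows that, at $(J,Y_2)=(j,y)$,
$$\ell(j,y)=\psi(j+ay)-\psi^*(j+\kappa y)+\chi(y),\qquad\kappa=\frac a{1+P_2}, \tag{20}$$
for functions $\psi^*,\chi$ that depend on $\Omega$. Because $a\ne0$, the slopes $a$ and $\kappa$ differ.

### C. Taking differences

We remove $\psi^*$ and $\chi$ by finite differences, as in the classical proof of the Darmois–Skitovich theorem.

Consider an event of probability $\epsilon$ determined by $(\Omega,X_1,Z_1,Z_2)$. After $(Z_1,Z_2)$ is shifted by a fixed vector $z$, its probability is at most $e^{\|z\|^2/2}\sqrt\epsilon$, by the Cauchy–Schwarz inequality. So $\ell$ also tends to zero in probability at every fixed shift of $(J,Y_2)$.

Put $w=1/(a-\kappa)$ and $s=J+aY_2$. By (20),
$$\begin{aligned}&\ell(J+1,Y_2)+\ell(J+\kappa w,Y_2-w)-\ell(J,Y_2)-\ell(J+1+\kappa w,Y_2-w)\\&\quad=\psi(s+1)+\psi(s-1)-2\psi(s)\\&\quad=\ln\big(\mathrm E[e^{X_1}|\Omega,Y_2,J]\ \mathrm E[e^{-X_1}|\Omega,Y_2,J]\big)\ \ge\ \ln(1+\sigma^2),\end{aligned}$$
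where $\sigma^2=\mathrm{Var}(X_1|\Omega,Y_2,J)$. The last step applies $\cosh t\ge1+t^2/2$ to the difference of two conditionally independent copies of $X_1$. Therefore $\sigma^2\to0$ in probability.

### D. Completing the proof

Let $X_1'$ be drawn independently from the law of $X_1$ given $(\Omega,Y_2)$, and put $\xi=X_1-X_1'$. Let $\varphi$ be the standard Gaussian density.

Conditioning further on $J=j$ multiplies this law by $\varphi(j-x)/p(j|\Omega,Y_2)$, and $p(j|\Omega,Y_2)\le1$. Hence
$$\mathrm E\min\{1,2\sigma^2\}\ge\mathrm E\Big[\min\{1,\xi^2\}\int\varphi(j-X_1)\varphi(j-X_1')\,dj\Big]=\frac{\mathrm E\big[\min\{1,\xi^2\}\,e^{-\xi^2/4}\big]}{\sqrt{4\pi}}.$$
The left side tends to zero and $\mathrm E\xi^2\le2P_1$, so $\xi\to0$ in probability.

Since $X_1'$ is independent of $O$ given $(\Omega,Y_2)$,
$$h(O|\Omega,Y_2)=h(O|\Omega,Y_2,X_1')\le h(c\xi+Z)+h(\xi+Z_1).$$
Fix $\epsilon>0$ and condition on whether $|\xi|>\epsilon$, an event of probability $t_n\to0$. Applying the maximum-entropy bound on each part gives
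$$h(c\xi+Z)\le h_0+\ln(1+|c|\epsilon)+O\big(t_n\ln(e/t_n)\big).$$
The same bound with $c=1$ holds for $h(\xi+Z_1)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (19). ∎
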